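# Smooth Non-Crossing Heads Saturate at Order Two: Sharp Bounds for Fixed Features and One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-crossing quantile networks often order their outputs by accumulating softplus increments. The rates of Huang et al. (2026) for this design assume that adjacent true quantiles stay a fixed distance apart. We determine how far that assumption can be relaxed. Let the quantiles be $\beta$-Hölder on $[0,1]^p$ with gaps at least a small $\gamma\ge0$. Let the raw scores come from $s^p$ fixed features or, for $p\ge2$, from sums of $s^{p-1}$ ridge functions with free directions and profiles. The best worst-case uniform error then has order
$$s^{-\beta}+s^{-2}\exp\{-\Theta(s\sqrt\gamma)\}.$$
Thus smoothness beyond two is useless without a gap, and for $\beta>2$ the critical gap has order $s^{-2}\log^2s$. On these backbones, order two cannot be exceeded by any fixed link whose derivative is Lipschitz and is positive wherever the link is. The gap term persists in pinball risk, up to logarithms, when the raw scores are $O(\log s)$. We also show that both rate theorems of Huang et al. fail without the gap in explicit ranges of $\beta$, and that a vanishing softplus temperature restores them.

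## 1. Introduction

Quantile regression describes a survival time through several conditional quantiles, and the fitted curves can be interpreted only if they are ordered. A popular way to guarantee this is to predict one baseline curve and add positive increments, each obtained by passing an unconstrained score through a link (Padilla, Tansey and Chen, 2022; Wu et al., 2023; Shen et al., 2025). Huang et al. (2026) combine the softplus version of this head with Kolmogorov–Arnold (KAN) and Transformer backbones for right-censored data. For $\beta$-Hölder quantiles of $p$ covariates and sample size $N$, they prove the excess-risk rate $(N/\log N)^{-\beta/(2\beta+p)}$.

Their rate theorems require adjacent quantiles to be separated by a positive constant. This condition looks technical. It serves only to make the preimage of each gap under the softplus smooth, and the softplus comes arbitrarily close to zero, so a truncation argument might be expected to remove it.

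We show that it cannot be removed, and we find the size of the gap that is needed. The obstruction lies in the head and is present without censoring.

The paper makes four contributions. First, we determine the order of uniform approximation through the softplus head, jointly in the gap and the model size. The lower bound holds for every fixed feature space and every one-hidden-layer network, and polynomials attain it. Second, we show that on these backbones the order-two barrier applies to a broad class of fixed links with Lipschitz derivative. Third, we carry the barrier over to pinball risk, nearly sharply for logarithmically bounded scores and in a weaker form for unbounded scores on fixed features. Finally, we show that the KAN theorem of Huang et al. fails without the gap for $\beta>1$, and their Transformer theorem for $(2p+3)/4<\beta<(p+3)/2$. Rescaling the head repairs both.

## 2. Setting and Motivation

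### 2.1 Quantile classes

Let $X\in[0,1]^p$ be the covariate and $V$ the integrable log event time. Fix $K\ge2$ levels $0<\tau_1<\dots<\tau_K<1$. With $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$, the pinball risk is
$$L(f)=\frac1K\sum_{k=1}^K\mathbb E\,\rho_{\tau_k}\{V-f_k(X)\}.$$
The $C^\beta$ norm controls the derivatives up to order $\ell=\lceil\beta\rceil-1$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. For $\beta,B>0$ and $\gamma\ge0$, let
$$\mathcal Q(\gamma)=\{q:\ \|q_k\|_{C^\beta}\le B\text{ for all }k,\quad q_k-q_{k-1}\ge\gamma\text{ for }k\ge2\}.$$
Let $\mathcal P(\gamma)$ be the set of laws of $(X,V)$ whose conditional quantiles agree almost surely with a member of $\mathcal Q(\gamma)$. As in Huang et al., no densities are assumed. Positive constants $c,C$ may change between occurrences and depend only on $p,\beta,B$ and the levels, unless stated otherwise.

### 2.2 Motivation: Why Should the Gap Matter?

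Gaps are small when two levels are close, or when the event time is nearly determined for some patients. Consider the gap $g(x)=\gamma+(x_1-\frac12)^2$. The score that produces it through the softplus behaves like $\log g$, which has a dip of width $\sqrt\gamma$. A coarse spline grid cannot follow this dip.

This observation says nothing about better chosen or learned features, and it leaves three questions.

- **(Q1)** How large must the gap be for the best backbone of a given size to use all the smoothness?
- **(Q2)** Would another smooth link do better?
- **(Q3)** Does the obstruction affect the risk of the estimators of Huang et al.?

## 3. Methodology

### 3.1 Existing Work

The bounds of Huang et al. (2026) treat the gap as a constant. Shen et al. (2025) need no gap for the link ELU$+1$, but use networks whose depth grows with the sample size.

Classical approximation results for exponential families assume a smooth log-density (Barron and Sheu, 1991). Marteau-Ferey, Bach and Rudi (2020) point out qualitatively that exponential models are poorer than quadratic ones for nonnegative functions.

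Smoothness two is a familiar threshold for nonnegative functions. Up to that order, nonnegativity controls the derivatives near a zero, and beyond it this control fails (Glaeser, 1963; Ray and Schmidt-Hieber, 2017). Positive linear polynomial operators and splines with nonnegative coefficients also saturate at order two (Korovkin, 1960; de Boor and Daniel, 1974). Those theorems do not cover a nonlinear link with signed coefficients.

**What is new relative to these results.** We know of no earlier lower bound for link-based heads over arbitrary features, and of no determination of the critical gap. Several of our tools are borrowed:

- Fourier lower bounds on widths go back to Barron (1993); see also Siegel and Xu (2024).
- For learned directions we use the radial comparison theorem of Konovalov, Leviatan and Maiorov (2008), which Wang (2026) also applies to shallow networks.
- Our weighted Jackson inequality is in the spirit of Mastroianni and Totik (2001).
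- Appendix D uses the integral representation underlying Schoenberg's (1938) theory of negative definite kernels.

### 3.2 Heads, Backbones and Error Measures

Let $\sigma(u)=\log(1+e^u)$. The head sends raw scores $r=(r_1,\dots,r_K)$ to
$$\Phi(r)_k=r_1+\sum_{j=2}^k\sigma(r_j).$$
If each score ranges over a class $\mathcal V$, the worst-case uniform and pinball approximation errors are
$$U(\mathcal V,\gamma)=\sup_{q\in\mathcal Q(\gamma)}\ \inf_{r\in\mathcal V^K}\ \max_k\|\Phi(r)_k-q_k\|_\infty,$$
$$\mathcal A(\mathcal V,\gamma)=\sup_{\mathbb P\in\mathcal P(\gamma)}\ \inf_{r\in\mathcal V^K}\{L(\Phi(r))-L(q)\}.$$
The check loss is 1-Lipschitz, so $\mathcal A\le U$. We write $U_\varsigma$ when another link $\varsigma$ replaces $\sigma$.

## 4. Theoretical Guarantees

For an integer $s\ge2$, we say that $\mathcal V$ has *resolution* $s$ if one of the following holds.

- **(B1)** *Fixed features.* $\mathcal V$ is a linear space of bounded measurable functions, of dimension at most $s^p$.
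- **(B2)** *Learned ridge features.* Here $p\ge2$, and $\mathcal V$ consists of all sums $\sum_{j=1}^{s^{p-1}}h_j(w_j^\top x)$ with $w_j\in\mathbb R^p$ and continuous $h_j$.

(B1) covers splines, random features and frozen networks. The class in (B2) contains every one-hidden-layer network of width $s^{p-1}$ with continuous activations, whatever its weights.

Let $\Pi_s$ be the polynomials of total degree less than $s$. This space satisfies (B1). It also lies inside the class in (B2), because a polynomial of degree $d$ is a sum of $\binom{d+p-1}{p-1}\le(d+1)^{p-1}$ ridge polynomials (Pinkus, 1999).

**Theorem 4.1** (Approximation order of the softplus head). *There is a constant $\gamma_0>0$ such that the following hold for all $s\ge2$ and $0\le\gamma\le\gamma_0$.*

*(a) Every class $\mathcal V$ of resolution $s$ satisfies*
$$U(\mathcal V,\gamma)\ge c\{s^{-\beta}+s^{-2}e^{-Cs\sqrt\gamma}\}.$$

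*(b) Using only scores bounded by $C\log s$,*
$$U(\Pi_s,\gamma)\le C\{s^{-\beta}+s^{-2}e^{-cs\sqrt\gamma}\}.$$

The lower bound exhibits a smooth gap whose raw score has energy at frequencies that the backbone cannot resolve. The upper bound replaces the gap by a function whose logarithm is analytic in a strip, and approximates that logarithm in a weighted norm. Both are proved in Appendix B. Comparing the two terms gives the following.

**Corollary 4.2** (Critical gap). *Under either (B1) or (B2), the best value of $U(\mathcal V,0)$ has order $s^{-\min(\beta,2)}$. Suppose $\beta>2$ and $\gamma_s\le\gamma_0$. Then the best value of $U(\mathcal V,\gamma_s)$ is $O(s^{-\beta})$ if $\gamma_s\ge Cs^{-2}\log^2s$, and only if $\gamma_s\ge cs^{-2}\log^2s$ for all large $s$.*

In particular, without a gap a one-hidden-layer network needs width at least $c\,\varepsilon^{-(p-1)/2}$ to guarantee uniform error $\varepsilon$, however large $\beta$ is. The next theorem shows that changing the link does not improve the order.

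**Theorem 4.3** (General smooth links). *Let $\varsigma:\mathbb R\to[0,\infty)$ be nondecreasing and nonconstant, with infimum zero. Suppose that $\varsigma'$ exists, is Lipschitz on every half-line $(-\infty,u]$, and is positive wherever $\varsigma$ is. For any $\beta>0$ and any classes $\mathcal V_j$ of resolution $2^j$,*
$$\sum_{j\ge1}\{4^j\,U_\varsigma(\mathcal V_j,0)\}^2=\infty .$$
*Hence no family of backbones of resolution $s$ has error $O(s^{-2-\epsilon})$ with $\epsilon>0$.*

The hypotheses hold for the softplus, exponential, logistic, ELU$+1$ and squared-ReLU links. The proof, in Appendix C, is an inverse theorem: faster approximation would force more regularity on $\varsigma^{-1}$ at zero than a Lipschitz derivative allows.

Pinball risk needs a separate argument, because a score may be very negative on a small set at little cost.

**Theorem 4.4** (Pinball risk). *Let $\mathcal V$ have resolution $s$, and let $0\le\gamma\le\gamma_0$.*

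*(a) For $R\ge\log(2s)$, the subclass $\mathcal V_R=\{v\in\mathcal V:\|v\|_\infty\le R\}$ satisfies*
$$\mathcal A(\mathcal V_R,\gamma)\ge cR^{-2}s^{-2}e^{-Cs\sqrt\gamma}.$$

*(b) Under (B1), if $\gamma\le cs^{-2}$, then with no bound on the scores*
$$\mathcal A(\mathcal V,\gamma)\ge\frac c{\Xi_s},\qquad \Xi_s=\begin{cases}s^2,&p=1,\\ s^2\log s,&p=2,\\ s^p,&p\ge3.\end{cases}$$

Theorem 4.1(b) uses $R=C\log s$. For that bound on the scores and $\beta>2$, the critical gap in pinball risk is therefore again of order $s^{-2}\log^2s$.

**Remark 4.5** (Scope of the bounds). The constants in the two exponents of Theorem 4.1 are not claimed to agree. The theorems of this section do not cover learned backbones with several hidden layers. The hard laws in Theorem 4.4 depend on $\mathcal V$ and have finitely supported conditional distributions. For $p\ge3$ and unbounded scores, we do not determine the exact pinball exponent.

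## 5. Consequences for the CNQ Estimators

We now consider the two sieves in Theorems 4.2 and 4.3 of Huang et al. (2026), which we call their KAN and Transformer theorems. Constants in this section may depend on the fixed features of these sieves.

Let $\mathcal F_J$ be their KAN sieve with a fixed polynomial dictionary in the second layer. Its construction gives two properties.

- **(K1)** On each cell of a quasi-uniform $J$-cell partition, every raw score is a polynomial in $x_1$ of bounded degree.
- **(K2)** The class has a fixed output envelope. It contains $\Phi(r)$ whenever this respects the envelope and the $r_k$ are tensor-product splines with coefficients bounded by $A_J$.

We take the envelope and $A_J$ to exceed a sufficiently large constant.

Their Transformer sieve has fixed encoder budgets and two readout maps of operator norms $O(\sqrt M)$ and $O(\Lambda)$. Its raw scores are therefore $C\Lambda\sqrt M$-Lipschitz. Their tuning is $\Lambda=M^\nu$ with $\nu=(p+3-2\beta)/(2p)$, and their rate is of order $M^{-\beta/p}$.

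Our counterexamples are uncensored, so their censoring assumptions hold trivially. For the positive statements we assume their conditions (A1)–(A2), with Kaplan–Meier error $O(N^{-1/2})$.

**Theorem 5.1** (The gap condition cannot be dropped).

*(a) For every $\beta>1$, the conclusion of the KAN theorem fails for $\mathcal F_J$ under some fixed law in $\mathcal P(0)$. For $(2p+3)/4<\beta<(p+3)/2$, the same is true of the Transformer theorem. In both examples the gaps are positive almost surely.*

*(b) For all $J$ and $N$, every empirical risk minimizer $\widehat f$ over $\mathcal F_J$ satisfies*
$$\sup_{\mathbb P\in\mathcal P(0)}\mathbb E\{L(\widehat f)-L(q)\}\ge c\Big\{\frac1J+\sqrt{\frac{\min(J^p,N)}N}\Big\}\ge cN^{-1/(2+p)}.$$

*(c) If $A_J=C\log(2J)$, then for every law in $\mathcal P(0)$,*
$$L(\widehat f)-L(q)=O_{\mathbb P}\{J^{-\min(\beta,1)}+\sqrt{J^p\log(2J)/N}\}.$$

So for every $\beta\ge1$, the best gap-free rate of this estimator is $N^{-1/(2+p)}$, up to a logarithm. The order is one here, and not two, because a gap can vanish linearly at the boundary, which a quasi-uniform grid resolves poorly.

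**Proposition 5.2** (A vanishing temperature). *Let $\sigma_\lambda(u)=\lambda\sigma(u/\lambda)$ with $0<\lambda\le1$. Then $U_{\sigma_\lambda}(\Pi_s,0)\le C(s^{-\beta}+\lambda)$. With $\lambda\le N^{-1/2}$, the KAN and Transformer theorems hold under their remaining hypotheses, with no gap condition.*

This head still orders its outputs strictly. It escapes Theorem 4.3 because the link changes with the model size.

## 6. Discussion

We return to the questions of Section 2.2. **(Q1)** For $\beta\le2$, the best backbone needs no gap. For $\beta>2$, it needs a gap of order $s^{-2}\log^2s$. **(Q2)** No fixed link covered by Theorem 4.3 improves on order two, whereas a link that sharpens with the model size does. **(Q3)** Both rate theorems of Huang et al. can fail without the gap, and retuning the spline resolution does not rescue the KAN estimator.

Two problems remain open. One is the exact pinball exponent for unbounded scores when $p\ge3$. The other is the least depth at which a learned backbone recovers the full order through a fixed softplus.

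## Appendix A. Technical Results

We use the standard identity
$$L(f)-L(q)=\frac1K\sum_k\mathbb E\int_{q_k(X)}^{f_k(X)}\{\mathbb P(V\le t\mid X)-\tau_k\}\,dt. \tag{A.1}$$

**Lemma A.1** (Test laws). *Given $q\in\mathcal Q(\gamma)$ and any law of $X$, there is a law with conditional quantiles $q$ such that, for all $f$,*
$$L(f)-L(q)\ge c\sum_k\mathbb E|f_k(X)-q_k(X)|.$$

*Proof.* Put $t_0=0$, $t_K=1$ and $t_k=(\tau_k+\tau_{k+1})/2$ for $0<k<K$. Given $X$, let $V=q_k(X)$ with probability $t_k-t_{k-1}$. The conditional distribution function is at most $t_{k-1}<\tau_k$ below $q_k(X)$, and at least $t_k>\tau_k$ from $q_k(X)$ on. Apply (A.1). ∎

For $g\ge0$, write $q^g=(0,g,2g,\dots,(K-1)g)$. If $f=\Phi(r)$, then
$$|\sigma(r_2)-g|\le|f_1-q^g_1|+|f_2-q^g_2|, \tag{A.2}$$
and the same holds for any other link.

For $0<z\le1$ we have $\sigma'\ge z/\{e(1+e)\}>z/11$ on $[\log z-1,\log z+1]$. Since $\sigma$ is increasing, every real $v$ satisfies
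$$|\sigma(v)-\log(1+z)|\ge\frac z{11}\min(1,|v-\log z|). \tag{A.3}$$

For continuous $F$, expand $F(\cos\vartheta)\sin\vartheta=\sum_{m\ge1}b_m\sin m\vartheta$ and set
$$\mathcal T_d(F)^2=\sum_{m>d}b_m^2=\frac2\pi\inf_{\deg Q<d}\int_{-1}^1(F-Q)^2\sqrt{1-y^2}\,dy. \tag{A.4}$$
If $F(\cos\vartheta)=\sum_{m\in\mathbb Z}\widehat F_me^{im\vartheta}$, then $b_m=\widehat F_{m-1}-\widehat F_{m+1}$.

**Lemma A.2** (Unresolved frequencies). *There is an integer constant $C_0$ with the following property. For every $\mathcal V$ of resolution $s$ and every continuous $F$ on $[-2,2]$, there are a set $\Omega\subset[0,1]^p$ and a smooth function $y$ on the cube such that:*

1. *the derivatives of $y$ up to order $\lceil\beta\rceil$ are bounded by $C$, and $|y|\le2$ on $\Omega$;*
2. *$|\{x\in\Omega:y(x)\in E\}|\le C|E|$ for every Borel set $E\subset[-\frac12,\frac12]$;*
3. *$\inf_{v\in\mathcal V}\int_\Omega\{F(y(x))-v(x)\}^2dx\ge c\,\mathcal T_{C_0s}(F)^2$.*

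*Proof.* **Case (B1).** Let $\Omega$ be the cube, and let $y(x)=\cos(w^\top x-\varphi)$ with $w\in[1,2]^p$ and $\varphi\in[0,2\pi]$. Property 1 is clear, and property 2 follows by integrating in $x_1$ first.

Let $\mathsf P$ be the orthogonal projection of complex $L^2(\Omega)$ onto the span of $\mathcal V$, and let $e_\xi(x)=e^{i\xi^\top x}$. Parseval's identity in $\varphi$ gives
$$\frac1{2\pi}\int_0^{2\pi}\|(I-\mathsf P)(F\circ y)\|_2^2\,d\varphi=\sum_m\widehat F_m^2\,(1-\|\mathsf Pe_{mw}\|_2^2).$$
Applying Plancherel's theorem to an orthonormal basis of $\mathcal V$ gives $\int_{\mathbb R^p}\|\mathsf Pe_\xi\|_2^2d\xi\le(2\pi s)^p$. Hence, for $m\ge d=C_0s$ with $C_0\ge4\pi$,
$$\int_{[1,2]^p}\|\mathsf Pe_{mw}\|_2^2\,dw\le(2\pi s/m)^p\le\tfrac12.$$
The squared distance from $F\circ y$ to $\mathcal V$, averaged over $(w,\varphi)$, is thus at least $\frac12\sum_{m\ge d}\widehat F_m^2\ge\frac18\mathcal T_d(F)^2$. Some pair $(w,\varphi)$ achieves this bound.

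**Case (B2).** We use Theorem 4 of Konovalov, Leviatan and Maiorov (2008). It states that, for $p\ge2$, the $L^2$ distance on a ball from any radial function to the sums of $s^{p-1}$ ridge functions is at least $c$ times its distance to the polynomials of degree at most $Cs$. Here $c$ and $C$ depend only on $p$.

Let $\Omega$ be the ball of radius $\frac12$ about the center $x_0$ of the cube, and let $y(x)=16|x-x_0|^2-2$. The image of Lebesgue measure under $y$ has density proportional to $(y+2)^{p/2-1}$ on $[-2,2]$. This density is bounded above and below on $[-1,1]$, which gives property 2.

By averaging over rotations, the best polynomial approximation to $F\circ y$ is a polynomial in $y$ of degree at most $Cs$. Property 3 follows from (A.4) once $C_0>C$. ∎

In what follows, a function of $\theta\in\mathbb R^p$ is called *even* if it is even in each variable. The degree of a trigonometric polynomial is its largest degree in one variable. Write $\|f\|_W=\sup W|f|$.

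**Lemma A.3** (Weighted Jackson inequality). *Let $W$ be smooth, even and $2\pi$-periodic in each variable, with $\|\nabla^2W\|_{\rm op}\le\Gamma$ and $W\ge\Gamma n^{-2}>0$. For integers $m\ge n$ and $k\ge1$, there is an even trigonometric polynomial $v$ of degree at most $m$ such that*
$$\|v-\log W\|_W\le(C_1/m)^k\max_{|\alpha|=k}\|\partial^\alpha\log W\|_W,$$
*where $C_1$ depends only on $p$.*

*Proof.* Taylor's formula and nonnegativity give Glaeser's inequality
$$|\nabla W|^2\le2\Gamma W. \tag{A.5}$$
So $\sqrt W$ is $\sqrt{\Gamma/2}$-Lipschitz, and
$$W(\theta)\le W(\theta')\,(2+n^2|\theta-\theta'|^2).$$

Let $S$ be convolution with a product Jackson kernel $\mathcal K$. We take $\mathcal K$ to be an even, nonnegative trigonometric polynomial of degree at most $m$, with integral one and $\int_{[-\pi,\pi]^p}|t|^j\mathcal K(t)\,dt\le Cm^{-j}$ for $j\le3$. For smooth periodic $f$, the mean value theorem gives
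$$\|f-Sf\|_W\le\max_i\|\partial_if\|_W\int|t|_1(2+n^2|t|^2)\mathcal K(t)\,dt\le\frac{C_1}m\max_i\|\partial_if\|_W.$$
Since $S$ commutes with derivatives, this inequality can be iterated $k$ times. Take $v=\{I-(I-S)^k\}\log W$. ∎

## Appendix B. Proof of Theorem 4.1

Here and below, $a>0$ is a sufficiently small constant. We choose $\gamma_0\le a/8$ with $(K-1)\gamma_0\le B/2$.

*Step 1: the smoothness term.* Put $d=C_0s$, $\omega=8\pi d$ and $F(y)=a\omega^{-\beta}\cos\omega y$.

The interval $[-\frac12,\frac12]$ consists of $4d$ periods of $F$. A polynomial $Q$ of degree less than $d$ keeps a constant sign on at least $3d$ of them. On each such period, $\int(F-Q)^2\ge a^2\omega^{-2\beta}\pi/(2\omega)$. Hence $\mathcal T_d(F)\ge cs^{-\beta}$ by (A.4).

Take $y$ from Lemma A.2. The vector $q_k=F\circ y+(k-1)\gamma_0$ lies in $\mathcal Q(\gamma)$. Since $\Phi(r)_1=r_1$, we obtain $U(\mathcal V,\gamma)\ge cs^{-\beta}$.

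*Step 2: the gap term.* Let $\delta=\max(1/s,\sqrt{2\gamma/a})\le\frac12$, and put
$$Z(y)=a\{\delta^2+4(1-\delta)y^2\},\qquad F=\log Z.$$
Since $Z(\cos\vartheta)=a|1+(1-\delta)e^{2i\vartheta}|^2$, we have $\widehat F_{2m}=(-1)^{m+1}(1-\delta)^m/m$ for $m\ge1$. The signs alternate, so $|b_{2m+1}|\ge(1-\delta)^m/m$. Summing over $d\le m<2d$ gives $\mathcal T_d(F)^2\ge(1-\delta)^{4d}/(4d)$.

Take $\Omega$ and $y$ from Lemma A.2, and abbreviate $Z(y(x))$ to $Z$. Then $Z\le1$ on $\Omega$, and
$$D:=\inf_{v\in\mathcal V}\int_\Omega(v-\log Z)^2\ge cs^{-1}e^{-C\delta s},\qquad\int_\Omega Z^{-1}\le\frac C\delta,\qquad\int_\Omega Z^{-2}\le\frac C{\delta^3}. \tag{B.1}$$
The function $g=\log(1+Z)$ satisfies $g\ge a\delta^2/2\ge\gamma$ and $\|g\|_{C^\beta}\le Ca$. Hence $q^g\in\mathcal Q(\gamma)$.

Let $\varepsilon>2U(\mathcal V,\gamma)$. By (A.2), some $v\in\mathcal V$ has $\|\sigma(v)-g\|_\infty\le\varepsilon$. If $\varepsilon<a\delta^2/11$, then (A.3) yields $|v-\log Z|\le11\varepsilon/Z$ on $\Omega$, and so $D\le C\varepsilon^2\delta^{-3}$. In either case,
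$$\varepsilon\ge c\min(\delta^2,\delta^{3/2}D^{1/2})\ge cs^{-2}e^{-Cs\sqrt\gamma}.$$
Together with Step 1, this proves (a).

*Step 3: reduction of the upper bound.* Jackson's theorem approximates $q_1$ from $\Pi_s$ within $Cs^{-\beta}$. For a gap $g=q_k-q_{k-1}$,
$$|\sigma(v)-g|\le|e^v-(e^g-1)|.$$
Substitute $x_i=(1+\cos\theta_i)/2$ and put $H(\theta)=e^{g(x)}-1$. Then $H$ is even and periodic, $H\ge\gamma$ and $\|H\|_{C^\beta}\le C$. An even trigonometric polynomial of degree $m$ is a polynomial in $x$ of total degree at most $pm$.

Put $\varepsilon_n=n^{-\beta}+n^{-2}e^{-cn\sqrt\gamma}$. For a constant integer $A$ and every large $n=2^l$, we shall find a function $W$ and an even trigonometric polynomial $v$ of degree at most $An$ such that
$$cn^{-2}\le W\le C,\qquad\|W-H\|_\infty\le C\varepsilon_n,\qquad\|v-\log W\|_W\le C\min(\varepsilon_n,\inf W). \tag{B.2}$$
These bounds imply $|v-\log W|\le C$. Therefore $\|e^v-H\|_\infty\le C\varepsilon_n$ and $\|v\|_\infty\le C\log n$.

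Taking the largest $n$ with $pAn<s$ and summing the errors over the gaps proves (b). For bounded $s$, the choice $r=0$ suffices.

*Step 4: the case $\beta\le2$.* Convolve $H$ at scale $1/n$ with an even, smooth, compactly supported probability density. The result is nonnegative, lies within $Cn^{-\beta}$ of $H$, and has Hessian bounded by $\Gamma=Cn^{2-\beta}$. Add $\Gamma n^{-2}$ to obtain $W$.

By (A.5), $\|\partial^\alpha\log W\|_W\le3\Gamma$ for $|\alpha|=2$. Lemma A.3 with $k=2$ and $m=n$ now gives (B.2).

*Step 5: the case $\beta>2$.* By Jackson's theorem, there are even trigonometric polynomials $H_j$ of degree at most $2^j$ with $\|H-H_j\|_\infty\le C_22^{-j\beta}$. Bernstein's inequality (Nikol'skii, 1975) states that a trigonometric polynomial $Q$ of degree $d$ satisfies
$$|\partial^\alpha Q(\theta+i\eta)|\le d^{|\alpha|}e^{d|\eta|_1}\|Q\|_\infty.$$

Put $\kappa=(\beta-2)\log2/(2p)$, and consider the strip $|\eta|_\infty\le\kappa l/n$. For $1\le j\le l$ we have $2^j|\eta|_1\le p\kappa j$ there, because $j2^{-j}$ is nonincreasing. So the second derivatives of $H_j-H_{j-1}$ are at most $C2^{-j(\beta-2)/2}$ on the strip. Summing over $j$ shows that the Hessian of $H_l$ has operator norm at most a constant $\Gamma\ge1$ on the strip.

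Let $\Gamma'=16p\Gamma$, and define
$$W=H_l+C_2n^{-\beta}+\Gamma'n^{-2}\mathbf 1\{\gamma<\Gamma'n^{-2}\},\qquad\delta=\min\Big\{\frac{\kappa l}n,\ \max\Big(\sqrt{\gamma/\Gamma'},\frac1n\Big)\Big\}.$$
For $l\ge1/\kappa$ we have $\delta\ge1/n$ and $W\ge\Gamma'\delta^2$. The first two conditions in (B.2) hold.

Fix a real $\theta$, and let $z\in\mathbb C^p$ satisfy $|z|_\infty\le\delta$. Write
$$W(\theta+z)=W(\theta)\{1+u(z)\},\qquad W(\theta)u(z)=\nabla W(\theta)^\top z+E(z).$$
Then $|E(z)|\le p\Gamma\delta^2/2$, and (A.5) gives $|\nabla W(\theta)^\top z|\le\{2p\Gamma W(\theta)\}^{1/2}\delta$. It follows that $|u|<\frac12$ and $W(\theta)|u|^2\le C\delta^2$.

Since $|\log(1+u)-u|\le|u|^2$, the holomorphic function
$$z\mapsto W(\theta)\log\{1+u(z)\}-\nabla W(\theta)^\top z$$
is bounded by $C\delta^2$. Cauchy's estimates therefore give
$$\|\partial^\alpha\log W\|_W\le Ck^k\delta^{2-k}\qquad\text{for }|\alpha|=k\ge2,$$
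with $C$ independent of $k$.

Choose $A$ so that $\mu:=A/(eC_1)\ge2+\beta/\kappa$. Apply Lemma A.3 with $m=An$ and $k=\lfloor\mu n\delta\rfloor\ge2$. This gives
$$\|v-\log W\|_W\le C\delta^2e^{-\mu n\delta}\le Cn^{-2}e^{-(\mu-1)n\delta}.$$
The bound is at most $C\inf W$. If $\delta=\kappa l/n$, it is at most $Cn^{-\beta}$. Otherwise $\delta\ge\sqrt{\gamma/\Gamma'}$, and it is at most $Cn^{-2}e^{-cn\sqrt\gamma}$. This proves (B.2). ∎

## Appendix C. Proof of Theorem 4.3

Constants in this proof may depend on $\varsigma$.

Fix $z_1=\varsigma(u_1)>0$. The inverse $\psi$ of $\varsigma$ is continuously differentiable on $(0,z_1]$. For $u\le u_1$ and $t>0$,
$$0\le\varsigma(u-t)\le\varsigma(u)-t\varsigma'(u)+Ct^2.$$
Optimizing over $t$ gives $\varsigma'(u)^2\le C\varsigma(u)$, that is,
$$\psi'(z)\ge cz^{-1/2}\qquad(0<z\le z_1). \tag{C.1}$$

Suppose that the series in the theorem converges. Put $\varepsilon_j=3U_\varsigma(\mathcal V_j,0)+8^{-j}$, so that $\sum_j16^j\varepsilon_j^2<\infty$. Fix small $a,\gamma_1>0$ with $3\gamma_1+4a\le z_1$. For $0<\gamma_*<\gamma_1$, define
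$$\Theta=\sup_{\gamma_*\le\gamma\le\gamma_1}\Big\{\int_{-1/2}^{1/2}\psi'(\gamma+ay^2)^2dy\Big\}^{1/2}<\infty.$$
By (C.1), $\Theta\to\infty$ as $\gamma_*\to0$. We reach a contradiction by bounding $\Theta$ independently of $\gamma_*$.

Fix $\gamma\in[\gamma_*,\gamma_1]$. Let $F(y)=\psi(\gamma+ay^2)$ and $\widetilde F(\vartheta)=F(\cos\vartheta)\sin\vartheta$.

*Step 1: high frequencies.* Let $j$ be so large that $\varepsilon_j\le\gamma_1$, and take $\Omega,y$ from Lemma A.2 for $F$ and $\mathcal V_j$. The gap $g=\gamma+\varepsilon_j+ay(x)^2$ has $q^g\in\mathcal Q(0)$. By (A.2), some $v\in\mathcal V_j$ satisfies $|\varsigma(v)-g|\le\varepsilon_j$. On $\Omega$ this gives
$$0\le v-F\circ y\le\int_\gamma^{\gamma+2\varepsilon_j}\psi'(t+ay(x)^2)\,dt.$$
The integrand is bounded by a constant when $t\ge\gamma_1$ or $|y(x)|>\frac12$. Minkowski's inequality and properties 2 and 3 of Lemma A.2 therefore give
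$$\mathcal T_{C_02^j}(F)\le C\varepsilon_j(\Theta+1).$$
Consequently, for all large $j_0$,
$$\sum_{m>C_02^{j_0}}m^4b_m^2\le C(\Theta+1)^2\sum_{j\ge j_0}16^j\varepsilon_j^2. \tag{C.2}$$

*Step 2: low frequencies.* Integrate $F'(y)=2ay\,\psi'(\gamma+ay^2)$ starting from $y=1$, and split the integral at $\eta\in(0,\frac12)$. The Cauchy–Schwarz inequality gives
$$\sup_{[-1,1]}|F|\le C\eta\,\Theta+C_\eta.$$
Each $|b_m|$ is at most twice this supremum. Choose first $j_0$ large in (C.2), and then $\eta$ small. We conclude that $\widetilde F$ has a square-integrable second derivative and that, for every $\xi>0$,
$$\|\widetilde F''\|_2+\sup_{[-1,1]}|F|\le\xi\Theta+C_\xi, \tag{C.3}$$
where $C_\xi$ does not depend on $\gamma$ or $\gamma_*$.

*Step 3: conclusion.* Differentiation gives
$$\widetilde F'(\vartheta)=\cos\vartheta\,\{F(\cos\vartheta)-2a\,\psi'(\gamma+a\cos^2\vartheta)\sin^2\vartheta\}.$$
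In particular $\widetilde F'(\pi/2)=0$. Hardy's inequality then bounds the $L^2[\pi/3,2\pi/3]$ norm of $\widetilde F'(\vartheta)/\cos\vartheta$ by $C\|\widetilde F''\|_2$.

On this interval $\sin^2\vartheta\ge\frac34$. So (C.3) implies
$$\Big\{\int_{-1/2}^{1/2}\psi'(\gamma+ay^2)^2dy\Big\}^{1/2}\le C(\xi\Theta+C_\xi).$$
Take the supremum over $\gamma$ and choose $\xi=1/(2C)$. This bounds $\Theta$ independently of $\gamma_*$, which is the desired contradiction. ∎

## Appendix D. Proof of Theorem 4.4

*Part (a).* Use $Z$, $g$, $\Omega$ and $\delta$ from Step 2 of Appendix B. Give $X$ a density proportional to $\mathbf 1_\Omega/Z$, and apply Lemma A.1 to $q^g$.

If $r_2\in\mathcal V_R$, then $|r_2-\log Z|\le CR$ on $\Omega$. By (A.2), (A.3) and (B.1),
$$L(\Phi(r))-L(q^g)\ge c\delta\int_\Omega\min(1,|r_2-\log Z|)\ge\frac{c\,\delta D}{R^2}\ge cR^{-2}s^{-2}e^{-Cs\sqrt\gamma}.$$

*Part (b).* Put $n=4s$, and let $x_1,\dots,x_m$ be the $m=n^p$ points of the grid $\{1/n,\dots,1\}^p$. Define
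$$Z_i(x)=a(n^{-2}+|x-x_i|^2),\qquad g_i=\log(1+Z_i).$$
Then $q^{g_i}\in\mathcal Q(\gamma)$ whenever $\gamma\le a/(2n^2)$.

For the $i$th target, give $x_j$ probability proportional to $1/Z_i(x_j)$. The normalizing constant is at most
$$Cn^2\sum_{l\in\mathbb Z^p,\ |l|_\infty\le n}(1+|l|^2)^{-1}\le C\,\Xi_s.$$
By Lemma A.1, (A.2) and (A.3), there are $v_i\in\mathcal V$ whose errors $E_{ij}=v_i(x_j)-\log Z_i(x_j)$ satisfy, for any prescribed $\epsilon>0$,
$$\sum_j\min(1,|E_{ij}|)\le C\,\Xi_s\,\mathcal A(\mathcal V,\gamma)+\epsilon\qquad\text{for every }i. \tag{D.1}$$

We next show that these rows cannot all be small. Let $G_t$ be the matrix with entries $e^{-t|x_i-x_j|^2}$. It is positive semidefinite, and diagonal dominance gives $G_t\succeq I/2$ for $t\ge t_0n^2$, where $t_0$ depends only on $p$. Recall that $-\log u=\int_0^\infty(e^{-tu}-e^{-t})\,dt/t$. For $z\in\mathbb R^m$ with $\sum_iz_i=0$, we obtain
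$$-\sum_{i,j}z_iz_j\log Z_i(x_j)=\int_0^\infty e^{-t/n^2}\,z^\top G_tz\,\frac{dt}t\ge c_1|z|^2,\qquad c_1=\tfrac12e^{-2t_0}\log2.$$

The matrix $(v_i(x_j))$ has rank at most $s^p$. Its kernel therefore meets the hyperplane $\sum_iz_i=0$ in a subspace of dimension at least $m-s^p-1\ge m/2$. On this subspace $z^\top Ez\ge c_1|z|^2$, so $\|E\|_F^2\ge c_1^2m/2$.

If the right side of (D.1) were at most $c_1/2<1$, every row of $E$ would have $\ell^1$ norm at most $c_1/2$. This would give $\|E\|_F^2\le c_1^2m/4$, a contradiction. Hence $\mathcal A(\mathcal V,\gamma)\ge c/\Xi_s$. ∎

## Appendix E. Proofs for Section 5

### E.1 Proof of Theorem 5.1

*Step 1: a gap that vanishes at the boundary.* Let $g(x)=\log(1+ax_1)$, and use the law of Lemma A.1 for $q^g$. Suppose that every score, as a function of $x_1\in[0,\Delta]$, is a polynomial of bounded degree, or that every score is $1/\Delta$-Lipschitz.

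Fix $x_2,\dots,x_p$, and put $\tilde v(u)=r_2(\Delta u,x_2,\dots,x_p)-\log(a\Delta)$ for $u\in[0,1]$. This is a polynomial of bounded degree or a 1-Lipschitz function. For $0<\omega\le1$,
$$\inf_{\tilde v}\int_0^1u^\omega\min(1,|\tilde v(u)-\log u|)\,du>0. \tag{E.1}$$
Otherwise some sequence of such functions would converge to $\log u$ almost everywhere. Then $\log u$ would be a polynomial or Lipschitz, which it is not.

Give $X_1$ the density $\omega x_1^{\omega-1}$, independently of the other coordinates. By (A.2), (A.3) and (E.1), every member of the sieve has excess risk at least $c_\omega\Delta^{1+\omega}$.

For $\mathcal F_J$, property (K1) allows $\Delta=c/J$. Choosing $\omega<\beta-1$ contradicts the rate $J^{-\beta}$.

For the Transformer sieve we may take $\Delta=cM^{-\nu-1/2}$. The inequality $\nu+\frac12<\beta/p$ is equivalent to $\beta>(2p+3)/4$. In that range, a small $\omega$ contradicts the rate $M^{-\beta/p}$. This proves (a).

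If $X_1$ is instead uniform on $[0,\Delta]$, the same calculation gives excess risk at least $c\Delta$. This is the term $c/J$ in (b).

*Step 2: the stochastic term.* Choose $n\asymp\min(J^p,N)$, with $n\le N$, tensor-product B-splines $\phi_i$ with disjoint supports, together with points $x_i$ such that $\phi_i(x_i)\ge c$. Let $X$ be uniform on these points.

Fix a small constant $b>0$, and put $\eta=c_1\sqrt{n/N}$ with $c_1$ small. Let $V$ be independent of $X$, take values in $\{0,b,\dots,Kb\}$, and satisfy $\mathbb P\{V\le(k-1)b\}=\tau_k+\eta$. Then $q_k=(k-1)b$. Writing $d_i(f)=K^{-1}\sum_k|f_k(x_i)-q_k|$, we obtain from (A.1)
$$L(f)-L(q)\ge\frac\eta n\sum_id_i(f). \tag{E.2}$$

Define
$$H_{ik}(t)=\frac1N\sum_{l=1}^N\mathbf 1(X_l=x_i)\{\mathbf 1(V_l\le t)-\tau_k\},\qquad\zeta_i=\max_k\sup_t|H_{ik}(t)-\mathbb EH_{ik}(t)|.$$
Since $V$ takes $K+1$ values, $\mathbb E\zeta_i^2\le C/(nN)$. The empirical version of (A.1) gives, for the empirical risk $\widehat L$,
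$$\widehat L(f)-\widehat L(q)\ge-\sum_i\zeta_id_i(f). \tag{E.3}$$

Let $\bar H_i=K^{-1}\sum_kH_{ik}(q_k)$. Its mean is $\eta/n$ and its variance is at least $c/(nN)$. Because $n\le N$, its fourth central moment is at most $C/(nN)^2$. Hölder's inequality gives $\mathbb E|\bar H_i-\mathbb E\bar H_i|\ge c/\sqrt{nN}$. For small $c_1$, the negative part therefore satisfies $\mathbb E(\bar H_i)_-\ge c/\sqrt{nN}$.

By (K2), adding $b\sum_{i:\bar H_i<0}\phi_i$ to every coordinate of $q$ produces a member of $\mathcal F_J$. Its empirical risk is $\widehat L(q)-b\sum_i\phi_i(x_i)(\bar H_i)_-$. The minimizer $\widehat f$ does at least as well. By (E.3), the Cauchy–Schwarz inequality and the envelope,
$$c\sqrt{n/N}\le\mathbb E\sum_i\zeta_id_i(\widehat f)\le CN^{-1/2}\Big\{\mathbb E\sum_id_i(\widehat f)\Big\}^{1/2}.$$
Thus $\mathbb E\sum_id_i(\widehat f)\ge cn$, and (E.2) gives expected excess risk at least $c\sqrt{n/N}$. Minimizing the sum of the two lower bounds over $J$ completes (b).

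*Step 3: the upper bound.* Put $\beta'=\min(\beta,1)$. For a gap $g$, let $h=e^g-1+J^{-\beta'}$ and
$$v=\sum_i\log h(\xi_i)\,\phi_i,$$
where the sum now runs over the whole B-spline basis and $\xi_i$ lies in the support of $\phi_i$. The coefficients are $O(\log 2J)$.

The value $e^{v(x)}$ is a weighted geometric mean of values of $h$ at points within $C/J$ of $x$. Hence $\|\sigma(v)-g\|_\infty\le CJ^{-\beta'}$. The same local averaging, without the logarithm, approximates $q_1$.

Huang et al. (2026, Supplement) prove that the estimation error over this sieve is $O_{\mathbb P}\{\sqrt{J^p\log(2J)/N}\}$ whenever its budgets grow at most polynomially in $J$. That bound does not use the gap. Adding the two errors proves (c). ∎

### E.2 Proof of Proposition 5.2

The link $\sigma_\lambda$ is 1-Lipschitz, and $0\le\sigma_\lambda(u)-\max(u,0)\le\lambda\log2$. For $g\ge0$ it follows that
$$|\sigma_\lambda(v)-g|\le|v-g|+\lambda\log2.$$
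We may therefore take $(q_1,q_2-q_1,\dots,q_K-q_{K-1})$ as the raw target, at an additional cost of $C\lambda$. Its coordinates have $C^\beta$ norm at most $2B$. Jackson's theorem gives the first claim.

In the proofs of Huang et al., the gap is used only to bound the $C^\beta$ norm of the raw target. Their entropy bounds involve the head only through its Lipschitz constant, which is unchanged. The additional error $O(N^{-1/2})$ is below their rate, so both theorems follow. ∎

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 930–945.

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* 19, 1347–1369.

de Boor, C. and Daniel, J. W. (1974). Splines with nonnegative B-spline coefficients. *Math. Comp.* 28, 565–568.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 203–210.

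Huang, S., Qu, Z., Hua, Z., Shen, G., Tang, R. and Zhu, H. (2026). Non-crossing deep quantile regression for distributional survival prediction. arXiv:2608.16864.

Konovalov, V. N., Leviatan, D. and Maiorov, V. E. (2008). Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. *J. Approx. Theory* 152, 20–51.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing.

Marteau-Ferey, U., Bach, F. and Rudi, A. (2020). Non-parametric models for non-negative functions. *NeurIPS* 33.

Mastroianni, G. and Totik, V. (2001). Best approximation and moduli of smoothness for doubling weights. *J. Approx. Theory* 110, 180–199.

Nikol'skii, S. M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer.

Padilla, O. H. M., Tansey, W. and Chen, Y. (2022). Quantile regression with ReLU networks: estimators and minimax rates. *J. Mach. Learn. Res.* 23.

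Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numer.* 8, 143–195.

Ray, K. and Schmidt-Hieber, J. (2017). A regularity class for the roots of nonnegative functions. *Ann. Mat. Pura Appl.* 196, 2091–2103.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 522–536.

Shen, G., Dai, R., Wu, G., Luo, S., Shi, C. and Zhu, H. (2025). Deep distributional learning with non-crossing quantile network. arXiv:2504.08215.

Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24, 481–537.

Wang, Y. (2026). Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418.

Wu, G. et al. (2023). DNet: distributional network for distributional individualized treatment effects. *Proc. KDD*.
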